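# Geometric Tempering Cannot Weigh Modes: A Target-by-Target Lower Bound for Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Tempered Langevin dynamics follows the geometric path from a simple proposal to a target, in the hope of avoiding the exponential time that Langevin dynamics needs to cross between modes. It is known to fail on some targets and to succeed on others. We show that its successes across high barriers are unstable. Take any smooth, dissipative target of size $n$ (typically the dimension) with two modes separated by a free energy barrier $H$. Take any well-conditioned proposal, or the uniform one, and any non-decreasing schedule of duration at most $\exp(H-O(n^{9/10}))$. We construct a perturbation of the potential, with vanishing gradient and Hessian, that moves the mode weights of the target to prescribed values and leaves those of the output essentially unchanged. Consequently, if tempering is accurate at time $T$ throughout a small neighborhood of a target, then vanilla Langevin dynamics mixes from a warm start in time $(1+T)e^{O(n^{9/10})}$. Tempering therefore cannot robustly improve the Arrhenius exponent. A sub-exponential factor is necessary: we give a target on which tempering robustly gains $\exp(n^{1/2-o(1)})$.

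## 1 Introduction

A sampler for a multi-modal distribution $\pi$ has to find the modes, and it has to give each of them the right probability. Langevin dynamics does the second task by crossing between modes, which takes time about $e^H$ when they are separated by a free energy barrier of height $H$. Geometric tempering is a standard attempt to avoid this cost. The particle is driven towards $\mu_t\propto\nu^{1-\lambda_t}\pi^{\lambda_t}$, where $\nu$ is a proposal and $\lambda_t$ increases to one, so that it can cross while the barrier is still low.

Chehab, Korba, Stromme and Vacher (2025) asked when this improves on vanilla Langevin dynamics. They proved upper bounds in terms of the log-Sobolev constants along the path, and exponential lower bounds for two one-dimensional targets. Examples leave open whether tempering overcomes multi-modality on some other substantial class of targets. A general answer must also allow for true successes: a symmetric bi-modal target is weighted correctly from a symmetric initialization, however high its barrier.

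We give such an answer by asking the sampler to work on a small neighborhood of the target. Any convergence guarantee whose hypotheses and schedule are stable under small smooth perturbations has this property.

**Contributions.**

1. Theorem 1 shows that tempered Langevin dynamics is blind to mode weights. For every regular target and every schedule shorter than the lifetime of a mode by a sub-exponential factor, a small perturbation changes the weight of that mode in the target but not in the output. We assume nothing about the number or shape of the modes, or about mixing along the path.
2. Theorem 2 deduces that robust accuracy at time $T$ forces the target itself to satisfy a weak Poincaré inequality with constant $(1+T)e^{O(n^{9/10})}$. Corollary 3 gives the lower bound $e^{H-O(n^{9/10})}$, with the full barrier height in the exponent.
3. Theorem 4 shows that the exponent $9/10$ cannot be replaced by any number below $1/2$. Tempering can robustly remove barriers of height almost $\sqrt n$.

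**Organization.** Section 2 gives background and defines robust accuracy. Section 3 states the main theorem and outlines its proof. Section 4 draws consequences for convergence. Complete proofs are in the Appendix.

**Related work.** That annealing may misweight modes is an old concern, and it motivated annealed importance sampling (Neal, 2001). The insensitivity of scores to mixing proportions is discussed by Song and Ermon (2019) and Wenliang and Kanagawa (2020).

The rigorous lower bounds for annealed Langevin samplers that we know of concern particular targets. The closest is that of Chehab et al. (2025), who show that $\frac12\mathcal N(0,1)+\frac12\mathcal N(m,1)$ requires time $\Omega(e^{m^2/64})$ from a standard Gaussian proposal, for any schedule. See also Cheng et al. (2024), and the exponential bound of Guo et al. (2026) on the Wasserstein action of a geometric path. These results need no perturbation, whereas ours applies around every target. Woodard et al. (2009) give conditions for slow mixing of simulated and parallel tempering, which are different algorithms. The classical theory of annealing (Hajek, 1988; Holley et al., 1989) identifies a critical barrier for optimization on a fixed landscape. McBride et al. (2026) conjecture from experiments that annealing cannot systematically remove metastability for local gradient dynamics. We prove a form of this conjecture for geometric paths.

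On the positive side, Guo et al. (2025) bound the running time by the action of the path, and Huang et al. (2025) derive guarantees from weak Poincaré inequalities along it. Theorem 2 is a partial converse to the latter. Annealing can give exponential gains by avoiding traps of negligible mass (Ozgul et al., 2026), and this is compatible with our results. In discrete spaces, He et al. (2026) obtain guarantees when one phase dominates, when symmetry fixes the weights, or when the weights are supplied in advance. Our theorem explains, for Langevin dynamics, why conditions of this kind are needed. Methods that reweight or resample particles fall outside our lower bound and have positive guarantees (Han et al., 2025; Agarwal et al., 2026).

Contrasting a stable algorithm with an unstable target is a strategy used for spin glasses by El Alaoui et al. (2022). Here we need stability over exponentially long times. We credit the tools for this where they are used.

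**Notation.** We write $p(g)=\int g\,dp$. Norms of vectors are Euclidean, and norms of matrices are operator norms. $B_R$ is the centered ball of radius $R$, and $S^r$ is the open $r$-neighborhood of a set $S$. Total variation, relative entropy and the quadratic Wasserstein distance are $\mathrm{TV}$, $\mathrm{KL}$ and $W_2$. The Fisher divergence is $\mathrm{FD}(p,q)=\int\|\nabla\log(p/q)\|^2dp$. For bounded $f$, $\pi^f$ is the probability measure proportional to $e^{-f}\pi$.

## 2 Background

**Functional inequalities.** The Poincaré and log-Sobolev constants of $q$ are the best constants in
$$\mathrm{Var}_q(g)\le C_P(q)\|\nabla g\|_{L^2(q)}^2,\qquad \mathrm{KL}(p,q)\le\tfrac12C_{LS}(q)\,\mathrm{FD}(p,q).$$
By Otto and Villani (2000), $W_2^2(p,q)\le2C_{LS}(q)\mathrm{KL}(p,q)$. Hence
$$W_2(p,q)\le C_{LS}(q)\sqrt{\mathrm{FD}(p,q)}.\tag{1}$$
A *weak* Poincaré inequality (Röckner and Wang, 2001) allows an additive error for $[0,1]$-valued functions. It ignores traps of small mass and governs convergence from warm starts, that is, from laws with bounded density relative to the target.

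**Tempered Langevin dynamics.** Let $\pi\propto e^{-V_\pi}$ and $\nu\propto e^{-V_\nu}$. A *tempering scheme* consists of a proposal $\nu$, an initial law $p_0$, a horizon $T$, and a non-decreasing schedule $\lambda:[0,T]\to[0,1]$, possibly with jumps. Run on the target $\pi^f$, it is the diffusion
$$dX_t=-\big((1-\lambda_t)\nabla V_\nu+\lambda_t\nabla(V_\pi+f)\big)(X_t)\,dt+\sqrt2\,dW_t,\qquad X_0\sim p_0.\tag{2}$$
We write $p_t^f$ for the law of $X_t$. Vanilla Langevin dynamics is the case $\lambda\equiv1$.

**Robust accuracy.** Given a size parameter $n$, let
$$\mathcal F_\theta=\big\{f\in C^\infty(\mathbb R^d):\ \|f\|_\infty\le|\theta|,\ \ \|\nabla f\|_\infty\le n^{-1/5},\ \ \|\nabla^2f\|_\infty\le n^{-1/5}\big\}.$$
A scheme is *robustly $\epsilon$-accurate at $\pi$* if $\mathrm{TV}(p_T^f,\pi^f)\le\epsilon$ for all $f\in\mathcal F_1$. The scheme may be designed with full knowledge of $\pi$, and it uses the exact score of $\pi^f$. Only its proposal, initial law and schedule are fixed before $f$ is chosen.

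## 3 Tempered Langevin dynamics is blind to mode weights

Fix a conditioning constant $\kappa\ge2$ and an integer $n\ge d$. The target will live at distance $O(\sqrt n)$ from the origin, and its barriers can have height of order $n$. Thus $n$ covers both high dimension and well-separated modes in low dimension.

**Assumption 1 (Regular target).** The potential $V_\pi$ is smooth, and for all $x$,
$$\|\nabla V_\pi(x)\|\le\kappa(\|x\|+\sqrt n),\qquad\langle\nabla V_\pi(x),x\rangle\ge\|x\|^2/\kappa-n.\tag{3}$$
Moreover, $\|\nabla^2V_\pi\|\le\kappa n$ everywhere, and $\|\nabla^2V_\pi\|\le\kappa$ on $\Omega^{\sqrt n/\kappa}$ for some set $\Omega$ with $\pi(\Omega)\ge1-n^{-2}$.

The Hessian condition holds if $\nabla V_\pi$ is $\kappa$-Lipschitz. We use the weaker form to include well-separated Gaussian mixtures, whose Hessians are large on the ridges between modes.

**Assumption 2 (Regular scheme).** The initial law satisfies $p_0(\|x\|>\kappa\sqrt n)\le1/n$, and one of the following holds.

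- (a) *Well-conditioned proposal:* $V_\nu$ is smooth and satisfies (3), $\|\nabla^2V_\nu\|\le\kappa$, and $C_{LS}(\nu)\le\kappa$.
- (b) *Uniform proposal:* $V_\nu=0$, $\lambda_0\ge1/\kappa$, and $n\le\kappa d$.

After enlarging $\kappa$, this allows $p_0=\nu$ in case (a). It also allows any $p_0\le2\pi$, including $\pi$ itself.

We describe modes without reference to their shape. A *mode indicator* is a locally Lipschitz function $g:\mathbb R^d\to[0,1]$ such that
$$\pi(g=0)\ge1/\kappa,\qquad\pi(g=1)\ge1/\kappa,\qquad\pi(0<g<1)\le n^{-1/2}.$$
Its *lifetime* is $\tau(g)=\|\nabla g\|_{L^2(\pi)}^{-2}$. By the spectral theorem, vanilla Langevin dynamics started from $p_0\le2\pi$ changes the mean of $g$ by at most $\sqrt{2t/\tau(g)}$ in time $t$. Passing from $\pi$ to $\pi^{\theta g}$ multiplies the odds of the mode $\{g=1\}$ by $e^{-\theta}$ and preserves the shape of both modes.

**Theorem 1 (Blindness to mode weights).** *There are constants $C_\star,n_0$, depending only on $\kappa$, with the following property. Suppose that Assumptions 1 and 2 hold with $n\ge n_0$, and let $g$ be a mode indicator with*
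$$\tau(g)\ge(1+T)\exp(C_\star n^{9/10}).$$
*Then for every $\theta\in[-\kappa,\kappa]$ there is $f\in\mathcal F_\theta$ such that*
$$\mathrm{TV}(\pi^f,\pi^{\theta g})\le n^{-1/3},\qquad\text{yet}\qquad|p_T^f(g)-p_T^0(g)|\le n^{-1/25}.$$

The proof is in Appendix A. The perturbation depends on the scheme.

The difficulty is that $T$ can be exponential in $n$, while $p_t$ can be arbitrarily far from $\mu_t$. Girsanov's theorem bounds the change in the output by $\sqrt T\|\nabla f\|_\infty$, which is useless on this time scale. The obvious choice $f=\theta g$ is also unsuitable, because its gradient lies on the barrier, which the particle may visit freely at high temperature.

We instead place $f$ on a thin neighborhood of the typical set of one mode, and split the schedule at $\lambda=1-n^{-1/10}$.

- In the *cold* phase, a particle that meets the perturbation is already trapped, so its final mode is unaffected.
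- In the *hot* phase, the particle may meet the perturbation exponentially many times. However, $\mu_t$ has a steep slope there. A small change of coordinates removes $f$, at the cost of an exponentially small remainder and a change of order $n^{-11/20}$ in the diffusion matrix.

The response to a change in the diffusion matrix is controlled by the square root of the total entropy production, which is $O(\sqrt{n\log n})$ however long the schedule is. The remainder and the cold phase are handled by a response bound that has only polynomial losses over exponential times (Proposition 8).

## 4 Consequences for convergence

### 4.1 Tempering does not improve the Arrhenius exponent

**Theorem 2 (Robust accuracy implies a weak Poincaré inequality).** *Let $\epsilon\in(0,1)$. There are $C,n_0$, depending only on $\kappa$ and $\epsilon$, such that the following holds under Assumptions 1 and 2 with $n\ge n_0$. If the scheme is robustly $\epsilon$-accurate at $\pi$, then every locally Lipschitz $g:\mathbb R^d\to[0,1]$ satisfies*
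$$\mathrm{Var}_\pi(g)\le K\|\nabla g\|^2_{L^2(\pi)}+2\epsilon,\qquad K:=(1+T)\exp(Cn^{9/10}).\tag{4}$$
*Moreover, vanilla Langevin dynamics started from any law bounded by $2\pi$ is robustly $31\sqrt\epsilon$-accurate at time $K/\epsilon$.*

The proof is in Appendix B.1. Up to a sub-exponential factor, the only robust advantage that geometric tempering can offer is therefore that of a warm start.

**Corollary 3 (Arrhenius lower bound).** *Suppose that Assumptions 1 and 2 hold with $n\ge n_0(\kappa)$. Let $A_0,A_1$ be sets at distance at least $1$, each of $\pi$-mass at least $1/3$, and put $H=-\log\pi\big((A_0\cup A_1)^c\big)$. If the scheme is robustly $1/10$-accurate at $\pi$, then*
$$1+T\ge\exp\big(H-C(\kappa)\,n^{9/10}\big).$$

For example, take $\pi=\frac12\mathcal N(-me_1,I_d)+\frac12\mathcal N(me_1,I_d)$ with $n=m^2\ge d$, and a standard Gaussian proposal. By symmetry, every schedule started from $\nu$ gives the correct weights for $\pi$ itself. Robust accuracy nevertheless requires time $\exp(m^2/2-O(m^{9/5}))$. This has the same leading exponent as the crossing time of vanilla Langevin dynamics.

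### 4.2 Tempering can remove sub-extensive barriers

The factor $\exp(Cn^{9/10})$ cannot be made polynomial.

**Theorem 4.** *There is an absolute constant $\kappa$ such that, for $d=1$ and all large perfect squares $n$, some target satisfying Assumption 1 has both of the following properties.*

1. *It has a mode indicator with $\tau(g)\ge\exp(\sqrt n/\log n)$.*
2. *A scheme with $p_0=\nu=\mathcal N(0,1)$ and $T=n^{7/2}$ is robustly $o(1)$-accurate at it.*

The proof is in Appendix B.2. In the example, $\lambda$ stays slightly below one. This flattens the barrier while moving each mode by much less than its width.

## 5 Conclusion

Geometric tempering may help Langevin dynamics find the modes of a target. We have shown that it cannot robustly weigh them faster than vanilla Langevin dynamics, up to a sub-exponential factor. This holds around every regular target and for every monotone schedule.

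The largest barrier that tempering can robustly remove lies between $n^{1/2-o(1)}$ and $O(n^{9/10})$, and we have not determined it. Our results concern continuous time, bounded $\kappa$, and schedules fixed in advance. Extending them to discretizations, adaptive schedules, and other paths with explicit scores remains open.

---

# Appendix

## A Proof of Theorem 1

Appendices A.1 and A.2 set up the dynamics and its basic estimates. Appendix A.3 proves the general response bound. Appendix A.4 chooses the perturbation, Appendix A.5 treats the hot phase, and Appendix A.6 concludes.

Constants $C,c>0$ depend only on $\kappa$ and may change from line to line, and $n$ is large in terms of $\kappa$. The constant $C_\star$ is chosen in Lemma 9, and no other constant depends on it. We put
$$\tau=\tau(g),\qquad E=V_\pi-V_\nu,\qquad\delta=n^{-1/10},\qquad D=5\kappa n^{9/20},\qquad r_0=\sqrt n/\kappa.$$

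### A.1 Reduction to smooth dynamics on a torus

We build $f$ in small increments, so our estimates must hold for a target that has already been perturbed. Call a smooth function $F$ *admissible* if $\|F\|_\infty\le\kappa$ and $\|\nabla F\|_\infty,\|\nabla^2F\|_\infty\le1$. The scheme run on $\pi^F$ has potential and generator
$$U_t=V_\pi-(1-\lambda_t)E+\lambda_tF,\qquad L_t=\Delta-\nabla U_t\cdot\nabla.$$
All estimates below are uniform in $F$.

In both cases of Assumption 2, $\langle\nabla U_t,x\rangle\ge\|x\|^2/(2\kappa^2)-Cn$. For $\Lambda=e^{a\|x\|^2}$ with $a=1/(8\kappa^2)$, this gives
$$L_t\Lambda\le(Cn-4a^2\|x\|^2)\Lambda\le-\Lambda+e^{Cn}\mathbf 1_{B_{C\sqrt n}}.\tag{5}$$
The same inequality holds for the Langevin generator of $\pi$. Thus $\pi(\Lambda)\le e^{Cn}$, and hence $\pi(\|x\|^4)\le Cn^2$.

By Bakry et al. (2008, Theorem 1.4), a drift condition $L\Lambda\le-\Lambda+\beta\mathbf 1_B$, with $\Lambda\ge1$ and $B$ a ball, implies $C_P(\pi)\le1+\beta\, C_P(\pi(\cdot\mid B))$. On the ball in (5), the oscillation of $V_\pi$ is at most $Cn$. Comparison with the uniform measure on that ball gives $C_P(\pi)\le e^{Cn}$. Since $\mathrm{Var}_\pi(g)\ge\kappa^{-2}$, we conclude that
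$$1+T\le\tau\le e^{Cn}.\tag{6}$$

By (5) and optional stopping, a process started in $B_{\kappa\sqrt n}$ leaves $B_R$ before time $T$ with probability at most $(1+T)e^{Cn-aR^2}$. Choose $R=C\sqrt n\ge\kappa\sqrt n$ so that this is at most $1/n$, and so that $\pi(B_R^c)\le\min(1/\tau,n^{-2})$. Replace $\Omega$ by $\Omega\cap B_R$. Then $\pi(\Omega)\ge1-2n^{-2}$ and $\Omega^{r_0}\subset B_{2R}$. From now on, admissible functions are also required to be constant outside $B_{2R}$.

We make three modifications. Each changes $p_T^F(g)$ by at most $C/n$, simultaneously for all admissible $F$.

1. Normalize $V_\pi(0)=V_\nu(0)=0$. Multiply both potentials by a fixed smooth cutoff in $\|x\|/R$, equal to one on $B_{3R}$ and zero outside $B_{4R}$. Multiply $g$ by a $1$-Lipschitz cutoff equal to one on $B_R$ and zero outside $B_{2R}$. Regard all functions as defined on $\mathbb T=\mathbb R^d/(10R\,\mathbb Z)^d$. Nothing changes until the process leaves $B_R$.
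2. Replace $\lambda$ by a smooth non-decreasing schedule, subject to the same range constraints, that is sufficiently close in $L^2([0,T])$. The drifts are now bounded, so Girsanov's theorem controls the error.
3. If $T\ge1$, convolve $p_0$ with $\mathcal N(0,n^{-6}I_d)$. The error is controlled by Lemma 5(i) below, which does not involve $p_0$. The new $p_0$ is smooth, positive, and at most $e^{Cn\log n}$.

It suffices to prove the output bound for the modified dynamics. On $\mathbb T$, the symbol $\pi$ denotes the finite measure $e^{-V_\pi}/Z$, where $Z\le e^{Cn\log n}$ is the original normalizing constant. It agrees with the original $\pi$ on $B_{3R}$. We have $\|\nabla g\|_{L^2(\pi)}^2\le4/\tau$, and
$$|U_t|+|E|+\|\nabla^2U_t\|\le Cn,\quad\|\nabla U_t\|+\|\nabla E\|\le C\sqrt n\quad\text{on }\mathbb T,\qquad\|\nabla^2U_t\|\le C\quad\text{on }\Omega^{r_0}.$$
In particular, $\|\partial_tU_t\|_\infty\le Cn\dot\lambda_t$.

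Fix an admissible $F$, and write
$$p_t=p_t^F,\qquad\mu_t=e^{-U_t}\ \text{(unnormalized)},\qquad h_t=p_t/\mu_t,\qquad u_t(x)=\mathbb E[g(X_T)\mid X_t=x].$$
Then $\partial_tp=\nabla\cdot(\mu\nabla h)=\mu Lh$ and $\partial_tu=-Lu$. For $t<T$, the function $u_t$ is smooth with values in $(0,1)$. For a possibly time-dependent function $\phi$, define the *response* over a time interval $J$ by
$$\mathcal R_J(\phi)=\int_J\int p_t\,\nabla u_t\cdot\nabla\phi_t\,dx\,dt.$$

### A.2 Basic estimates

Let $P_{s,t}$ be the transition operators of the dynamics. All drifts are $O(\sqrt n)$ and $d\le n$. Hence there is a constant $s_1\in(0,1]$ such that the process moves by more than $r_0/4$ within time $s_1$ with probability at most $e^{-cn}$. Let $Q$ be the time-$s_1$ transition operator for the potential $V_\pi$, which is reversible with respect to $\pi$.

The first lemma uses the coupling by change of measure of Arnaudon et al. (2006).

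**Lemma 5 (Regularity).**

*(i) We have $\|\nabla u_t\|\le C/\sqrt{\min(1,T-t)}$ on $\Omega^{r_0/4}$. The same holds on all of $\mathbb T$ with $Cn$ in place of $C$.*

*(ii) Suppose that $\lambda_t\ge1-\delta$, $t\le T-s_1$, $x\in\Omega$ and $\|x-y\|\le D$. There is $C_1=C_1(\kappa)$ such that, for every measurable $\zeta:\mathbb T\to[0,1]$,*
$$P_{t,t+s_1}\zeta(y)\le e^{C_1n^{9/10}}\sqrt{Q\zeta^2(x)}+e^{-cn}.$$
*For such $x,y$, the same bound holds for $Q\zeta(y)$.*

*Proof.* Lift the dynamics to $\mathbb R^d$. Let $(Y_r)_{0\le r\le s}$, with $s\le s_1$, be the process started from $y$ at time $t$. Put $\bar Y_r=Y_r+(1-r/s)(x-y)$. Then $\bar Y_0=x$ and $\bar Y_s=Y_s$, and $\bar Y$ has drift $-\nabla U_{t+r}(Y_r)-(x-y)/s$. Let $\sigma$ be the first time that $\|Y_r-y\|>r_0/4$. If $x\in\Omega^{r_0/4}$ and $\|x-y\|\le r_0/4$, the segment $[Y_r,\bar Y_r]$ lies in $\Omega^{r_0}$ until time $\sigma$.

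(i) By Girsanov's theorem, the relative entropy of the law of $\bar Y$ with respect to the dynamics started at $x$ is at most $C\|x-y\|^2(s^{-1}+n^2e^{-cn})$. For arbitrary $x$, it is at most $C\|x-y\|^2(s^{-1}+n^2)$. Apply Pinsker's inequality to $u_t=P_{t,t+s}u_{t+s}$ with $s=\min(s_1,T-t)$.

(ii) Take $s=s_1$. Until time $\sigma$, the drift of $\bar Y$ differs from $-\nabla V_\pi(\bar Y)$ by at most $C(D+\delta\sqrt n+1)\le Cn^{9/20}$. After $\sigma$, replace its drift by $-\nabla V_\pi$. This changes the path with probability at most $e^{-cn}$. The new path law has a density with respect to the $V_\pi$-dynamics from $x$, and the second moment of that density is at most $\exp(Cn^{9/10})$. The claim follows from Cauchy–Schwarz. The argument for $Q\zeta(y)$ is the same. ∎

**Lemma 6 (Energy estimates).**

*(i) If $T\ge1$, then $\|p_t\|_\infty\le e^{Cn\log n}$ and $\int_0^T\!\int p\|\nabla\log h\|^2\le Cn\log n$.*

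*(ii) We have $\int_0^T\!\int p\|\nabla u\|^2/u\le1$, and likewise with $1-u$ in place of $u$.*

*(iii) For every $s\le T$, $\int_s^T\!\int(\partial_tu)^2\,d\pi\,dt\le Ce^{C(1-\lambda_s)n}/\tau$.*

*Proof.* (i) The first bound follows from the maximum principle for $\partial_th=Lh+(\partial_tU)h$. For the second, integrate
$$\frac d{dt}\int p\log h=-\int p\|\nabla\log h\|^2+\int p\,\partial_tU.$$
Here $\int p_0\log h_0\le Cn\log n$, while Jensen's inequality gives $\int p_T\log h_T\ge-\log\int\mu_T\ge-Cn\log n$.

(ii) We have $\frac d{dt}\int p\,u\log u=\int p\|\nabla u\|^2/u$, and $-1\le u\log u\le0$.

(iii) Let $e_t=\int\|\nabla u_t\|^2\mu_t$. Integration by parts gives
$$\dot e_t\ge2\int(\partial_tu)^2\mu_t-\|\partial_tU\|_\infty e_t.$$
Since $u_t\to g$ in $H^1$ as $t\to T$, Grönwall's lemma yields $2\int_s^T\!\int(\partial_tu)^2\mu_t\le e^{C(1-\lambda_s)n}e_T$. Finally, $|U_t-V_\pi|\le C(1-\lambda_s)n+\kappa$ for $t\ge s$. ∎

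### A.3 A response bound for exponentially long times

Throughout this subsection, $J\subset[0,T-1]$ is a compact interval. We first show that a curve of densities cannot move in Hellinger distance without dissipation.

**Lemma 7.** *Let $q_t$ be smooth positive densities of mass at most one, with $\partial_tq+\nabla\cdot(qv)=0$. Put*
$$I_t=\int q_t\|\nabla\log(q_t/\mu_t)\|^2,\qquad A=\int_J\Big(I_t+\int q_t\|v_t\|^2+\|\partial_tU_t\|_\infty\Big)dt.$$
*Then $\|\sqrt{q_a}-\sqrt{q_b}\|_{L^2(dx)}^2\le CA$ for all $a,b\in J$.*

*Proof.* The left side is at most $2$, so we may assume $A\le1$. Let $s$ minimize $I$ on $J$. Put $\rho_t=q_s\mu_t/\mu_s$, so that $e^{-A}q_s\le\rho_t\le e^Aq_s$. Define
$$z=\frac\rho{q+\rho},\qquad\Gamma_t=\int\frac{(q_t-\rho_t)^2}{q_t+\rho_t}.$$
The integrand has partial derivatives $1-4z^2$ in $q$ and $1-4(1-z)^2$ in $\rho$. Therefore
$$|\dot\Gamma_t|\le8\int q\|v\|\,z\|\nabla z\|+3e\|\partial_tU\|_\infty.$$
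We have $\nabla z=z(1-z)\big(\nabla\log(q_s/\mu_s)-\nabla\log(q_t/\mu_t)\big)$ and $qz\le\rho\le eq_s$. Hence
$$\int qz^2\|\nabla z\|^2\le2eI_s+2I_t\le8I_t.$$
Since $\Gamma_s=0$, Cauchy–Schwarz gives $\Gamma_t\le CA$ on $J$. Finally, $\|\sqrt{q_t}-\sqrt{\rho_t}\|_2^2\le\Gamma_t$ and $\|\sqrt{\rho_t}-\sqrt{q_s}\|_2^2\le A$. The triangle inequality concludes the proof. ∎

The next proof uses the dyadic refinement behind Young's integral (Young, 1936). We are at the critical exponent, where each scale contributes equally. Only polynomially many scales are needed.

**Proposition 8.** *For every smooth, time-independent $\phi$,*
$$|\mathcal R_J(\phi)|\le n^3\sup_{t\in J}\|\phi\sqrt{u_t}\|_\infty+e^{-n}\|\phi\|_\infty.\tag{7}$$
*The same holds with $1-u_t$ in place of $u_t$. For smooth time-dependent $\phi$,*
$$|\mathcal R_J(\phi)|\le2n^3\Big(\sup_{t\in J}\|\phi_t\|_\infty+\int_J\|\partial_t\phi_t\|_\infty dt\Big).\tag{8}$$

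*Proof.* Let $\alpha=\sup_{t\in J}\|\phi\sqrt{u_t}\|_\infty$. Define a measure on $J$ by
$$\omega(dt)=\Big(\int p\|\nabla\log h\|^2+\int p\frac{\|\nabla u\|^2}u+\|\partial_tU\|_\infty\Big)dt.$$
By Lemma 6, $\omega(J)\le Cn\log n$.

**Step 1: regularity in time.** The density $p$ solves the continuity equation with velocity $-\nabla\log h$. The product $q=pu$ solves it with velocity $\nabla\log u-\nabla\log h$. For both, the quantity $A$ of Lemma 7 on a subinterval $J'$ is at most $4\omega(J')$. For $r,s,t\in J'$, we have the identity
$$\sqrt{p_r}(\sqrt{u_t}-\sqrt{u_s})=(\sqrt{q_t}-\sqrt{q_s})+(\sqrt{p_r}-\sqrt{p_t})\sqrt{u_t}-(\sqrt{p_r}-\sqrt{p_s})\sqrt{u_s}.$$
It follows that
$$\|\sqrt{p_t}-\sqrt{p_s}\|_2+\|\sqrt{p_r}(\sqrt{u_t}-\sqrt{u_s})\|_2\le C\sqrt{\omega(J')}.\tag{9}$$

**Step 2: integration by parts.** Since $\nabla\cdot(p\nabla u)=p\nabla\log h\cdot\nabla u-p\,\partial_tu$,
$$\mathcal R_J(\phi)=-\int_J\!\int\phi\,p\,\nabla\log h\cdot\nabla u+\mathcal I,\qquad\mathcal I:=\int_J\!\int\phi\,p\,\partial_tu.$$
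The first term is at most $\alpha\,\omega(J)$ in absolute value.

**Step 3: dyadic refinement.** Let $\mathcal P_j$ be nested partitions of $J$ into $2^j$ intervals of equal $\omega$-measure. Put
$$\mathcal I_j=\sum_{[r,t]\in\mathcal P_j}\int\phi\,p_r(u_t-u_r).$$
Then $|\mathcal I_0|\le\alpha$. Splitting $[r,t]$ at a point $s$ changes the sum by $\int\phi(p_s-p_r)(u_t-u_s)$. Because $|\phi||u_t-u_s|\le2\alpha|\sqrt{u_t}-\sqrt{u_s}|$, the absolute value of this change is at most
$$2\alpha\|\sqrt{p_s}-\sqrt{p_r}\|_2\,\big\|(\sqrt{p_s}+\sqrt{p_r})(\sqrt{u_t}-\sqrt{u_s})\big\|_2\le C\alpha\,\omega([r,t]),$$
by (9). Thus $|\mathcal I_{j+1}-\mathcal I_j|\le C\alpha\,\omega(J)$.

On the other hand,
$$\mathcal I-\mathcal I_j=\sum_{[r,t]\in\mathcal P_j}\int_r^t\!\int\phi\,(p_s-p_r)\,\partial_su\,dx\,ds.$$
By (9) and Lemma 6(i), $\|p_s-p_r\|_2\le e^{Cn\log n}2^{-j/2}$ in each term. Since the density of $\pi$ is at least $e^{-Cn\log n}$, Lemma 6(iii) and (6) give $\int_J\|\partial_su\|_2\,ds\le e^{Cn\log n}$. So for some $j\le Cn\log n$ we have $|\mathcal I-\mathcal I_j|\le e^{-n}\|\phi\|_\infty$. Summing over scales proves (7), with $Cn^2\log^2n\le n^3$ as the coefficient.

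The same proof applies to $1-u$. For (8), write $J=[a,b]$ and use
$$\mathcal R_J(\phi)=\mathcal R_J(\phi_a)+\int_a^b\mathcal R_{[s,b]}(\partial_s\phi_s)\,ds,$$
where each argument on the right is a time-independent function. ∎

### A.4 Choosing the perturbation

Let $t_c=\inf\{t:\lambda_t>1-\delta\}$, with $t_c=T$ if this set is empty. The hot and cold intervals, either of which may be empty, are
$$J_h=[0,t_c)\cap[0,T-1],\qquad J_c=[t_c,T-1].$$
We first find regions where a cold particle is trapped.

**Lemma 9 (Trapping).** *If $C_\star$ is large enough, there are sets $G_i\subset\Omega\cap\{g=i\}$, for $i\in\{0,1\}$, such that:*

1. *$\pi\big((\Omega\cap\{g=i\})\setminus G_i\big)\le1/n$;*
2. *$|u_t-i|\le n^{-8}$ on $G_i^D$ for all $t\in J_c$;*
3. *$G_0$ and $G_1$ are at distance at least $D$.*

*Proof.* Put $\zeta_i=\sup_{t\in[t_c,T]}|u_t-i|$ and $\xi=\sup_{t\in[t_c,T]}|u_t-g|$. Then $|g-i|\le\zeta_i\le|g-i|+\xi$. Since $\xi^2\le T\int_{t_c}^T(\partial_tu)^2dt$, Lemma 6(iii) gives $\pi(\xi^2)\le CTe^{C\delta n}/\tau$. By reversibility and the spectral theorem,
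$$\int_{\{g=i\}}Q(g-i)^2\,d\pi\le\iint(g(y)-g(x))^2Q(x,dy)\,\pi(dx)\le2\|\nabla g\|_{L^2(\pi)}^2\le8/\tau.$$
Consequently,
$$\int_{\{g=i\}}Q\zeta_i^2\,d\pi\le C\exp\big((C-C_\star)n^{9/10}\big).$$
Define
$$G_i=\Big\{x\in\Omega:\ g(x)=i,\ \ e^{C_1n^{9/10}}\sqrt{Q\zeta_i^2(x)}\le n^{-9}\Big\}.$$
For large $C_\star$, Markov's inequality gives the first claim. The second follows from Lemma 5(ii), because $|u_t-i|\le P_{t,t+s_1}\zeta_i$. That lemma also gives $|Qg-i|\le Q\zeta_i\le n^{-8}$ on $G_i^D$. Hence $G_0^D$ and $G_1^D$ are disjoint, which proves the third claim. ∎

Next we find a local observable that distinguishes the target temperature from all hot temperatures. It is a variant of the configurational temperature of statistical mechanics (Rugh, 1997). For a vector field $b$, put
$$\mathcal D_tb=\nabla\cdot b-\nabla U_t\cdot b=\mu_t^{-1}\nabla\cdot(\mu_tb).$$
In the following lemma and its proof, $\pi$, $\nu$, their potentials and $g$ are the original objects on $\mathbb R^d$. The potentials agree with the modified ones on $\Omega^{r_0}$.

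**Lemma 10 (A local thermometer).** *There are $i\in\{0,1\}$, a set $S\subset G_i$ with $\pi(\{g=i\}\setminus S)\le Cn^{-1/2}$, a length $\ell=cn^{1/4}$, and a smooth vector field $b$ on $\mathbb R^d$ with the following properties. First, $\|b(x)\|\le C(\|x\|+\sqrt n)$ and $\|\nabla b\|\le C$. Second, for all $t\in J_h$,*
$$\mathcal D_tb\ge n^{4/5}/8\qquad\text{and}\qquad\|\nabla\mathcal D_tb\|\le Cn^{11/20}\qquad\text{on }S^{2\ell}.\tag{10}$$

*Proof.* **Step 1: a variance identity.** Let $b$ be a smooth vector field with the stated growth and with bounded derivatives, where $\|\nabla b\|\le C$. Two integrations by parts give
$$\int(\nabla\cdot b-\nabla V_\pi\cdot b)^2d\pi=\int\Big(\mathrm{tr}\big((\nabla b)^2\big)+\langle b,\nabla^2V_\pi\,b\rangle\Big)d\pi\le Cn.\tag{11}$$
For the inequality, note that $\Omega^c$ contributes at most $\kappa n\,\pi(\|b\|^4)^{1/2}\pi(\Omega^c)^{1/2}\le Cn$ to the Hessian term.

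**Step 2: $\nabla E$ is large on one of the modes.** Let $N_i=G_i\cap\{\|\nabla E\|<n^{9/20}\}$. We claim that $\pi(N_i)\le n^{-1/2}$ for at least one $i$.

For the uniform proposal, $E=V_\pi$. Apply (11) with $b(x)=x$, and recall that $d\ge n/\kappa$. Outside a set of mass $C/n$, we have $\langle x,\nabla E\rangle\ge d/2$ and $\|x\|\le R$. There $\|\nabla E\|\ge c\sqrt n$, which proves the claim.

For a well-conditioned proposal, suppose that the claim fails. Let $\chi_i=(1-\mathrm{dist}(\cdot,N_i))_+$ and $\rho_i=\chi_i^2\pi/\pi(\chi_i^2)$. Then
$$\mathrm{FD}(\rho_i,\nu)=\frac{\int\|2\nabla\chi_i-\chi_i\nabla E\|^2d\pi}{\pi(\chi_i^2)}\le8\sqrt n+2(n^{9/20}+2\kappa)^2\le4n^{9/10}.$$
By (1) and the triangle inequality, $W_2(\rho_0,\rho_1)\le4\kappa n^{9/20}$. But the supports of $\rho_0$ and $\rho_1$ are at distance at least $D-2>4\kappa n^{9/20}$, a contradiction.

**Step 3: the vector field.** The restriction of $\nabla E$ to $\Omega$ is $C$-Lipschitz. For points at distance less than $r_0$, this follows from the Hessian bounds. For other pairs, it follows from $\|\nabla E\|\le C\sqrt n$. By Kirszbraun's theorem, it has a $C$-Lipschitz extension $b_0$ to $\mathbb R^d$.

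Let $b(x)=\mathbb E\,b_0(x+\eta\gamma)$, where $\gamma$ is a standard Gaussian vector and $\eta=cn^{-1/20}$. Then $b$ has the required growth and Lipschitz bounds. For small $c$, it also satisfies $\|b-\nabla E\|\le\frac12n^{9/20}$ on $\Omega$. Gaussian integration by parts gives
$$\nabla\cdot b(x)=\eta^{-1}\,\mathbb E\langle\gamma,b_0(x+\eta\gamma)\rangle,$$
so $\nabla\cdot b$ is $Cn^{11/20}$-Lipschitz. It follows that $\|\nabla\mathcal D_tb\|\le Cn^{11/20}$ on $\Omega^{r_0}$.

With $i$ as in Step 2, set
$$S=(G_i\setminus N_i)\cap\big\{|\nabla\cdot b-\nabla V_\pi\cdot b|\le n^{4/5}/8\big\}.$$
By (11), the last condition removes mass at most $Cn^{-3/5}$. On $S$ we have $b\cdot\nabla E\ge\frac12n^{9/10}$. Hence, for $t\in J_h$ and on $S$,
$$\mathcal D_tb=(\nabla\cdot b-\nabla V_\pi\cdot b)+(1-\lambda_t)\,b\cdot\nabla E-\lambda_t\,b\cdot\nabla F\ge-\tfrac18n^{4/5}+\tfrac12n^{4/5}-C\sqrt n\ge\tfrac14n^{4/5}.$$
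If $\ell=cn^{1/4}$ with $c$ small, the gradient bound extends this to (10). ∎

We now fix a smooth function $\varphi$ with values in $[0,1]$ such that
$$\varphi=1\text{ on }S,\qquad\operatorname{supp}\varphi\subset S^\ell,\qquad\|\nabla\varphi\|\le C/\ell,\qquad\|\nabla^2\varphi\|\le C/\ell^2.\tag{12}$$
To obtain constants independent of the dimension, we use the regularization of Lasry and Lions (1986). It approximates any bounded $1$-Lipschitz function within $r$ by a $1$-Lipschitz function whose gradient is $(2/r)$-Lipschitz. Apply it to $\min(\mathrm{dist}(\cdot,S),\ell)$ with $r=\ell/8$, and mollify at radius $\ell/8$. Then compose with a smooth step that equals one below $\ell/4$ and zero above $\ell/2$.

### A.5 The response during the hot phase

A perturbation of the form $\mathcal D_t\Psi$ acts on $\mu_t$ as an infinitesimal change of coordinates. Such vector fields also appear in the escorted simulations of Vaikuntanathan and Jarzynski (2008). The following identity expresses their effect on the dynamics.

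**Lemma 11.** *For every smooth time-dependent vector field $\Psi$ on $\mathbb T$,*
$$\int p\,\nabla u\cdot\nabla\mathcal D_t\Psi=-\frac d{dt}\int p\,\Psi\cdot\nabla u+\int p\,\partial_t\Psi\cdot\nabla u-\int p\,\big\langle\nabla\log h,(\nabla\Psi+\nabla\Psi^\top)\nabla u\big\rangle.$$

*Proof.* The forward and backward equations give
$$\frac d{dt}\int p\,\Psi\cdot\nabla u-\int p\,\partial_t\Psi\cdot\nabla u=\int\mu\,(Lh)\,\Psi\cdot\nabla u-\int\mu h\,\Psi\cdot\nabla Lu.$$
The last term, with its sign, equals $\int\mu\,(Lu)(h\,\mathcal D_t\Psi+\Psi\cdot\nabla h)$. Integrating both copies of $L$ by parts, the right side becomes
$$-\int\mu\Big[\nabla h\cdot\nabla(\Psi\cdot\nabla u)+\nabla u\cdot\nabla(\Psi\cdot\nabla h)+(\mathcal D_t\Psi)\,\nabla h\cdot\nabla u+h\,\nabla u\cdot\nabla\mathcal D_t\Psi\Big].$$
The first two terms in the bracket sum to
$$\langle\nabla h,(\nabla\Psi+\nabla\Psi^\top)\nabla u\rangle+\Psi\cdot\nabla(\nabla h\cdot\nabla u).$$
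After one more integration by parts, $\Psi\cdot\nabla(\nabla h\cdot\nabla u)$ cancels the third term. ∎

**Proposition 12.** *We have $|\mathcal R_{J_h}(\lambda\varphi)|\le Cn^{-1/20}\sqrt{\log n}$.*

*Proof.* **Step 1: solving $\mathcal D_t\Psi\approx\lambda_t\varphi$.** Write $w_t=\mathcal D_tb$ and $\beta=n^{4/5}/8$. Let $\Phi_s$ be the flow of $-b$. Choose $s_0=cn^{-1/4}$ so small that a trajectory through $S^\ell$ travels less than $\ell$ in time $s_0$, forwards or backwards. For $0\le s\le s_0$, define
$$k_{t,s}(x)=\lambda_t\,\varphi(\Phi_sx)\exp\Big(-\int_0^sw_t(\Phi_rx)\,dr\Big),\qquad\psi_t=\int_0^{s_0}k_{t,s}\,ds,\qquad\Psi_t=\psi_t\,b.$$
If $\Phi_sx\in\operatorname{supp}\varphi$, then the whole trajectory $(\Phi_rx)_{0\le r\le s}$ lies in $S^{2\ell}$. So these functions are smooth and supported in $S^{2\ell}$, and may be regarded as defined on $\mathbb T$.

The flow property gives $\partial_sk=-b\cdot\nabla k-w_tk$. Integrating in $s$,
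$$\mathcal D_t\Psi_t=b\cdot\nabla\psi_t+w_t\psi_t=\lambda_t\varphi-k_{t,s_0}.\tag{13}$$

**Step 2: bounds on the solution.** We have $\|\nabla\Phi_s\|\le2$, and $|\partial_tw_t|\le Cn\dot\lambda_t$ on $S^{2\ell}$. Together with (10) and (12), this gives
$$|k_{t,s}|\le e^{-\beta s},\qquad\|\nabla k_{t,s}\|\le C(n^{-1/4}+sn^{11/20})e^{-\beta s},\qquad|\partial_tk_{t,s}|\le C\dot\lambda_t(1+sn)e^{-\beta s}.$$
Integrating in $s$, we get $|\psi|\le Cn^{-4/5}$, $\|\nabla\psi\|\le Cn^{-21/20}$ and $|\partial_t\psi|\le C\dot\lambda_tn^{-3/5}$. Therefore
$$\|\Psi\|\le Cn^{-3/10},\qquad\|\partial_t\Psi\|\le C\dot\lambda_tn^{-1/10},\qquad\|\nabla\Psi\|\le Cn^{-11/20}.$$

**Step 3: the response.** For $t\in J_h$, Lemma 5(i) gives $\|\nabla u_t\|\le C$ on $S^{2\ell}$. Integrate Lemma 11 over $J_h$. We bound its last term by Cauchy–Schwarz against the entropy production, as in thermodynamic uncertainty relations (Koyuk and Seifert, 2020). Using Lemma 6,
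$$|\mathcal R_{J_h}(\mathcal D\Psi)|\le Cn^{-3/10}+Cn^{-1/10}+Cn^{-11/20}\Big(\iint p\|\nabla\log h\|^2\Big)^{1/2}\Big(\iint p\|\nabla u\|^2\Big)^{1/2}\le Cn^{-1/20}\sqrt{\log n}.$$
For the remainder, note that $\beta s_0\ge cn^{11/20}$. By (8),
$$|\mathcal R_{J_h}(k_{\cdot,s_0})|\le Cn^4\exp(-cn^{11/20}).$$
The claim follows from (13). ∎

### A.6 Putting it together

On the support of $\varphi$, Lemma 9 gives $|u_t-i|\le n^{-8}$ for $t\in J_c$. By (7), applied to $u$ or to $1-u$, we have $|\mathcal R_J(\varphi)|\le2/n$ for every interval $J\subset J_c$. Writing $\lambda_t=\lambda_{t_c}+\int_{t_c}^t\dot\lambda_s\,ds$, we obtain $|\mathcal R_{J_c}(\lambda\varphi)|\le2/n$.

On the remaining interval $[(T-1)_+,T]$, Lemma 5(i) and (12) bound the response by $Cn^{-1/4}$.

Set $\varphi_F=\varphi$ if $i=1$, and $\varphi_F=1-\varphi$ if $i=0$. Since $\ell<D$, we have $\varphi_F=g$ on $S\cup G_{1-i}$. Combining these facts with Proposition 12, we have found for every admissible $F$ a function $\varphi_F:\mathbb R^d\to[0,1]$ that is constant outside $B_{2R}$, obeys the derivative bounds in (12), and satisfies
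$$\|\varphi_F-g\|_{L^1(\pi)}\le Cn^{-1/2},\qquad|\mathcal R_{[0,T]}(\lambda\varphi_F)|\le Cn^{-1/20}\sqrt{\log n}.\tag{14}$$
The first bound refers to the original $\pi$ and $g$. The response in the second is that of the dynamics run on $\pi^F$.

It remains to pass from linear response to a finite perturbation. For $\varepsilon\in\mathbb R$, differentiating $t\mapsto p_t^{F+\varepsilon\varphi_F}(u_t)$ gives
$$p_T^{F+\varepsilon\varphi_F}(g)-p_T^F(g)=-\varepsilon\int_0^T\lambda_t\int p_t^{F+\varepsilon\varphi_F}\,\nabla u_t\cdot\nabla\varphi_F\,dx\,dt.$$
Girsanov's theorem gives $\mathrm{TV}(p_t^{F+\varepsilon\varphi_F},p_t^F)\le|\varepsilon|\sqrt T$. By Lemma 5(i) and (14),
$$|p_T^{F+\varepsilon\varphi_F}(g)-p_T^F(g)|\le C|\varepsilon|\,n^{-1/20}\sqrt{\log n}+C\varepsilon^2(1+T)^{3/2}.\tag{15}$$

Take an integer $N\ge n(1+T)^{3/2}$, and define
$$F_0=0,\qquad F_{j+1}=F_j+\frac\theta N\varphi_{F_j},\qquad f=F_N.$$
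By (12), every $F_j$ belongs to $\mathcal F_\theta$ and is admissible. Summing (15) and undoing the modifications of Appendix A.1,
$$|p_T^f(g)-p_T^0(g)|\le Cn^{-1/20}\sqrt{\log n}+C/n\le n^{-1/25}.$$
Finally, (14) gives $\|f-\theta g\|_{L^1(\pi)}\le Cn^{-1/2}$. Both $f$ and $\theta g$ are bounded by $\kappa$, so $\mathrm{TV}(\pi^f,\pi^{\theta g})\le Cn^{-1/2}\le n^{-1/3}$. This proves Theorem 1. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 2 and Corollary 3

Enlarging $\kappa$ only weakens the assumptions, so we may suppose that $\kappa\ge1/\epsilon$. Choose $C$ so that $K\ge n^2(1+T)\exp(C_\star n^{9/10})$.

**Step 1: the weak Poincaré inequality.** We may assume $\|\nabla g\|_{L^2(\pi)}^2\le1/K$, since otherwise (4) is trivial. Decompose $g$ into layers:
$$g=\frac1n\sum_{j=0}^{n-1}g_j,\qquad g_j=\min\big(1,(ng-j)_+\big).$$
Each layer satisfies $\|\nabla g_j\|_{L^2(\pi)}^2\le n^2/K$. The sets $\{0<g_j<1\}$ are disjoint, so all but at most $\sqrt n$ of them have mass at most $n^{-1/2}$. Consider a layer with this property.

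If $\pi(g_j=0)<\epsilon$ or $\pi(g_j=1)<\epsilon$, then $\mathrm{Var}_\pi(g_j)\le\epsilon+o(1)$. Otherwise, $g_j$ is a mode indicator to which Theorem 1 applies. Taking $\theta=\pm1$ and using robust accuracy,
$$\pi^{-g_j}(g_j)-\pi^{g_j}(g_j)\le2\epsilon+o(1).$$
With $w=\pi(g_j=1)$, the left side equals, up to $o(1)$,
$$\frac{(e^2-1)\,w(1-w)}{(ew+1-w)(w+e(1-w))}\ge\frac{4(e^2-1)}{(e+1)^2}\,w(1-w)\ge\frac32\,w(1-w).$$
So in both cases $\mathrm{Var}_\pi(g_j)\le\frac43\epsilon+o(1)$, uniformly in $j$. By convexity of the variance, $\mathrm{Var}_\pi(g)\le\frac43\epsilon+o(1)\le2\epsilon$. This proves (4).

**Step 2: vanilla Langevin dynamics.** For $f\in\mathcal F_1$ we have $e^{-2}\le\pi^f/\pi\le e^2$. Hence $\pi^f$ satisfies (4) with constants $e^4K$ and $2e^2\epsilon$.

Let $h_t$ be the density, relative to $\pi^f$, of vanilla Langevin dynamics started from a law bounded by $2\pi$. Then $0\le h_t\le M:=2e^2$. The energy $\|\nabla h_t\|_{L^2(\pi^f)}^2$ is non-increasing and has time integral at most $M/2$, so it is at most $M/(2t)$. Applying the weak Poincaré inequality to $h_t/M$ at $t=K/\epsilon$ gives
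$$\mathrm{Var}_{\pi^f}(h_t)\le e^6K/t+8e^6\epsilon=9e^6\epsilon.$$
The total variation distance is therefore at most $\frac32e^3\sqrt\epsilon\le31\sqrt\epsilon$. This proves Theorem 2. ∎

For Corollary 3, we may assume $H\ge\log n$, since otherwise the claim is trivial. The function $g=\min(1,\mathrm{dist}(\cdot,A_0))$ has $\|\nabla g\|_{L^2(\pi)}^2\le e^{-H}$ and $\mathrm{Var}_\pi(g)\ge\frac29-o(1)$. With $\epsilon=1/10$, inequality (4) gives $Ke^{-H}\ge1/50$. The claim follows after enlarging $C$. ∎

### B.2 Proof of Theorem 4

Let $n=m^2$, $r^2=4\log m$ and $\delta=1/(m\log m)$. Fix a smooth function $\phi$ with $\phi(s)=s^2/2$ for $s\ge-1$, $\phi(s)=1$ for $s\le-2$, and $\frac12\le\phi\le1$ in between. Define
$$U(x)=r^2\,\phi\Big(\frac{|x|-m}r\Big),\qquad V_\pi(x)=\frac{U(x)-\delta x^2/2}{1-\delta}.$$
The second derivative of $V_\pi$ is bounded by an absolute constant, and $V_\pi'(0)=0$. Also $|U'(x)-x|\le m+Cr$, which gives $xV_\pi'(x)\ge x^2/4-m^2$ for large $m$. Thus Assumption 1 holds with an absolute $\kappa$.

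**Step 1: the target is close to a tempered distribution.** At $\lambda=1-\delta$, the geometric path is $\mu\propto e^{-U}$. Its normalizing constant is of order one, and $\mu(|x|\le m-r)\le C/m$. We have $\pi\propto e^\xi\mu$, where
$$\xi=-\frac\delta{1-\delta}\Big(U-\frac{x^2-m^2}2\Big).$$
For $|x|\ge m-r$, this equals $\frac{\delta m}{1-\delta}(|x|-m)$. For $|x|\le m$, it is at most $-\delta(m^2-x^2)/2\le0$. Since $\delta m\to0$, we get $\int|e^\xi-1|\,d\mu\to0$. Consequently, $\mathrm{TV}(\mu^{(1-\delta)f},\pi^f)\to0$ uniformly over $f\in\mathcal F_1$.

**Step 2: the target is metastable.** Let $g$ increase linearly from $0$ at $x=-1$ to $1$ at $x=1$, and be constant on either side. The bound on $\xi$ gives $\pi([-1,1])\le Cm^{-4}e^{-\delta m^2/2}$. By symmetry, $g$ is a mode indicator, and
$$\tau(g)\ge e^{\delta m^2/2}=\exp(\sqrt n/\log n).$$

**Step 3: tempering converges.** Take $\lambda_t=1-\delta$ on $(0,T)$. On the target $\pi^f$, the dynamics (2) is then Langevin dynamics for $\mu^{(1-\delta)f}$.

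The log-concave measure proportional to $\exp(-\frac12\mathrm{dist}(x,[-m,m])^2)$ has Poincaré constant at most $12$ times its variance (Bobkov, 1999), hence at most $Cm^2$. Its potential differs from $U+(1-\delta)f$ by a function of oscillation at most $r^2+2$. Therefore
$$C_P(\mu^{(1-\delta)f})\le Cm^6,\qquad\nu\le Cm^4\,\mu^{(1-\delta)f}.$$
At time $T=m^7$, the $\chi^2$-divergence of $p_T^f$ from $\mu^{(1-\delta)f}$ is at most $Cm^4e^{-cm}$. Together with Step 1, this proves robust $o(1)$-accuracy. ∎
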